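# It Is Undecidable Which Exact Regular Counting Constraints Have Compact Propagators

Claude

*Autonomous unpublished manuscript*

**Abstract.** A regular counting constraint relates a variable to the final counter value of a counter-DFA (cDFA) that reads a sequence of $n$ variables. Its *atmost* and *atleast* versions have domain-consistent propagators that are *compact*: they sweep the sequence in both directions and, for a fixed cDFA, keep $O(\log n)$ bits per position. Beldiceanu, Flener, Pearson, and Van Hentenryck asked which cDFAs allow domain consistency for the *exact* version. We show that it is undecidable whether a given cDFA has a compact domain-consistent propagator for exact counting, even with a binary alphabet and increments in $\{0,1\}$. Under the online matrix-vector (OMv) conjecture, it is also undecidable whether a propagator of any design can maintain domain consistency down a search branch in near-linear expected time. No algorithm then separates the cDFAs for which $O(n\log^3 n)$ time suffices from those for which $O(n^{1.1})$ time does not, and the latter include a cDFA with two states.

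## 1 Introduction

Many rules in rostering and sequencing bound how often a pattern occurs, and an automaton with a counter states such a rule concisely. Beldiceanu, Flener, Pearson, and Van Hentenryck [4] showed that an upper or lower bound on the counter can be propagated to domain consistency by two linear sweeps, which store one number per state and position. They also proved that requiring an exact counter value is NP-hard, and they left open which automata admit a domain-consistent propagator in that case.

Their hardness proof takes the increments, written in binary, as part of the input. For a fixed automaton, one can unfold the counter into the states and apply the REGULAR propagator [12], at a quadratic cost in time and space. The question is therefore which automata avoid this cost. For some constraints, the attainable counter values are known to form a few arithmetic progressions, and this yields linear propagators [10, 13]. One would like a criterion that recognises all the cheap cases.

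Our main contribution is to show that no effective criterion exists, for either of two measures of cost. We construct a family of automata, with a binary alphabet and increments in $\{0,1\}$, each of which is of one of two kinds:

- An automaton of the first kind has a linear-time sweep propagator that keeps $O(\log n)$ bits per position. Domain consistency can also be maintained down a whole branch in $O(n\log^3 n)$ expected time.
- For an automaton of the second kind, every sweep propagator needs $\Omega(n)$ bits at some position, for infinitely many $n$. Under the OMv conjecture, no propagator achieves $O(n^{1.1})$ expected time per branch.

It is undecidable of which kind a given member of the family is. The result on sweep propagators needs no conjecture.

The proof has to overcome two obstacles. First, an automaton of the first kind must be cheap for *all* domains, including those that cripple the gadgets of the reduction. Second, the usual OMv reductions reuse their input positions in every round, whereas a value deleted on a branch never returns.

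Section 2 gives the definitions. Section 3 proves the lower bound for branches, and Section 4 gives a propagator for automata whose counter values form few intervals. Section 5 combines them into the main theorem. Section 6 concludes and discusses related work.

## 2 Background

### 2.1 Exact Regular Counting

As in [4], a *counter-DFA* (cDFA) $\mathcal A$ has a finite state set $Q$, an alphabet $\Sigma$, a start state, and a total transition function $Q\times\Sigma\to Q\times\mathbb N$, which gives the next state and a counter increment. All states are accepting. We write $f(x)$ for the sum of the increments on the string $x$. For a sequence $X=[x_1,\dots,x_n]$ of variables, the constraint $\mathrm{cAutomaton}(N,X,\mathcal A)$ holds if $N=f(X)$.

A value is *supported* if it occurs in a solution within the current domains. In this paper, a *propagator for $\mathcal A$* is an algorithm that enforces domain consistency on this constraint, that is, it removes exactly the unsupported values.

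The automaton is fixed, so hidden constants may depend on it. The domain of $N$ is a bit vector over the $O(n)$ possible counter values. We use a word RAM with $O(\log n)$-bit words. All intervals are intervals of integers.

**Example 1.** The cDFA $\mathcal{SWITCH}$ has the states *off* (the start state) and *on*, and the symbols `start`, `stop`, and `keep`. Symbol `start` leads to *on*, symbol `stop` leads to *off*, and `keep` leaves the state unchanged. Each transition into *on*, including a loop, adds 1 to the counter, and the other transitions add 0. The counter thus measures the time on duty. □

### 2.2 Two Measures of Cost

A *sweep propagator* attaches a bit string, called a *summary*, to every prefix and every suffix of $X$. Each summary is computed from the next shorter one and the domain of the added variable.

- Support for a value of $x_i$ is decided from $\mathrm{dom}(N)$ and the summaries of $x_1,\dots,x_{i-1}$ and $x_{i+1},\dots,x_n$.
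- Support for a value of $N$ is decided from the summary of the prefix $x_1,\dots,x_n$.

The propagator may use $n$ and $i$ throughout. It is *compact* if its summaries have $O(\log n)$ bits. The atmost and atleast algorithms of [4] have this form, with the sets QCF and QCB as summaries.

The second measure, which is customary in constraint programming [5], does not restrict the design. On a *branch*, the propagator receives initial domains and then a sequence of deletions from the solver. It must enforce domain consistency at the start and after each deletion, and we count its total time.

A randomised propagator must always be correct, and its time is taken in expectation. The solver may base its choices on the domains, but not on the propagator's coins. Since the filtered domains do not depend on these coins, we may regard the sequence of deletions as fixed in advance.

### 2.3 Two Hard Problems

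A *weighted automaton* $\mathcal T$ is a nondeterministic finite automaton with an integer weight on each transition. Let $\mathrm{val}(w)$ be the largest total weight of an accepting run on $w$, or $-\infty$ if there is no such run. Call $\mathcal T$ *non-negative* if $\mathrm{val}(w)\ge0$ for every non-empty word $w$.

**Krob's theorem** ([11]; see also [2], where the signs are reversed). *It is undecidable whether a given weighted automaton is non-negative.*

In the *OMv problem*, an $M\times M$ Boolean matrix is given, and then $M$ Boolean vectors arrive one by one. Each Boolean matrix-vector product must be output before the next vector arrives.

**OMv conjecture** [9]. *For no $\varepsilon>0$ can this be done in $O(M^{3-\varepsilon})$ total time with error probability at most $1/3$.*

Some hinted variants were recently refuted [3]. To our knowledge the conjecture itself remains open; see [1] for a recent use.

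## 3 The Lower Bound for Branches

### 3.1 Ordered Shifts

An instance of the *ordered shift problem* of size $U$ starts with two sets $A,B\subseteq[0,U)$. It continues with an online sequence of operations of two types:

- *Delete* an element of $B$.
- *Query* a number $c\in[0,U)$: is there an $a\in A$ with $a+c\in B$?

The queried numbers must be strictly increasing.

We pack many matrix-vector products into one instance by using decimal digits. Fix $t\ge1$ and let $U=10^{4t}$. Let $D$ be a largest set of strings in $\{1,\dots,9\}^t$ with a common digit sum, say $\sigma$, and let $m=|D|$. Let $\mathcal S$ be the family of $t$-element subsets of $\{1,\dots,2t\}$. Then
$$
\frac{9^t}{9t}\le m\le 9^t \qquad\text{and}\qquad \frac{4^t}{2t+1}\le|\mathcal S|\le4^t .
$$

For $S\in\mathcal S$ and $t$-digit strings $u,v$, let $\langle u\mid v\rangle_S$ be the $2t$-digit string that has $u$ on the positions in $S$ and $v$ on the others. Let $\bar u$ result from replacing each digit $d$ of $u$ by $9-d$. For $i,j,j',r\in D$, define three numbers in $[0,U)$ by giving the high half and then the low half of their digits:
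$$
\begin{aligned}
\alpha(S,i,j,j')&=\langle j\mid 0^t\rangle_S\ \ \langle \bar{j'}\mid \bar i\rangle_S,\\
\gamma(S,r,i)&=\langle 0^t\mid r\rangle_S\ \ \langle 0^t\mid i\rangle_S,\\
\beta(S,r,j,j')&=\langle j\mid r\rangle_S\ \ \langle \bar{j'}\mid 9\cdots9\rangle_S .
\end{aligned}
$$

**Lemma 1.** *We have $\alpha(S_1,i_1,j_1,j_1')+\gamma(S_2,r_2,i_2)=\beta(S_3,r_3,j_3,j_3')$ iff $S_1=S_2=S_3$, $i_1=i_2$, $r_2=r_3$, and $(j_1,j_1')=(j_3,j_3')$. In particular, $\alpha$, $\beta$, and $\gamma$ are injective.*

*Proof.* (If) Add digit by digit.

(Only if) The digit sums of $\alpha$, $\gamma$, and $\beta$ are always $18t-\sigma$, $2\sigma$, and $18t+\sigma$. The first two add up to the third, and every carry would lower the digit sum of the result by 9. Hence there is no carry, and the equation holds at each digit.

In the low half, $\beta$ has the digit 9 outside $S_3$, whereas all digits of $\alpha$ are at most 8. So $\gamma$ is non-zero outside $S_3$. This gives $S_2\subseteq S_3$, and hence $S_2=S_3$.

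In the high half, on the positions of $S_3$, the digits of $\gamma$ are therefore zero, while those of $\beta$ are not. So $\alpha$ is non-zero there. This gives $S_3\subseteq S_1$, and hence $S_1=S_3$. The remaining equalities can now be read off the digits.

Every argument tuple of one of the three maps extends to a solution of the equation, and the other two tuples then determine it. This gives injectivity. □

**Theorem 1.** *Under the OMv conjecture, the ordered shift problem cannot be solved in $O(U^{1.1})$ expected total time.*

*Proof.* We first show that one instance can multiply an $m\times m^2$ Boolean matrix $H$ by $R=|\mathcal S|\,m$ vectors online. Index the rows by $i\in D$ and the columns by $(j,j')\in D^2$. Put
$$
A=\{\alpha(S,i,j,j') \mid S\in\mathcal S,\ H[i,(j,j')]=1\},
$$
and let $B$ consist of all values of $\beta$.

The $R$ pairs $(S,r)$ have distinct high halves $\langle0^t\mid r\rangle_S$. Use them as rounds, in increasing order of that half. When vector $v$ arrives in round $(S,r)$, delete $\beta(S,r,j,j')$ for each $(j,j')$ with $v[(j,j')]=0$. Then query the numbers $\gamma(S,r,i)$, for $i\in D$, in increasing order. The queries increase throughout the instance. By Lemma 1, the answer for $i$ is entry $i$ of $Hv$. Since the three maps are injective, generating all operations takes $U\cdot t^{O(1)}$ time.

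Now consider an OMv instance of dimension $M$, and take the largest $t$ with $81^t\le M$. Then $m$, $m^2$, and $R$ are at most $M$. Cut the matrix into $m\times m^2$ tiles, padding with zeros, and cut the vector sequence into groups of at most $R$. Use one ordered shift instance for each tile and group, and combine the answers by disjunction. There are at most $8M^3/(m^3R)$ instances.

If each takes $O(U^{1.1})$ expected time, then the total is
$$
O\!\left(\frac{M^3\,U^{1.1}}{|\mathcal S|\,m^4}\right)
=O\!\left(M^3\,t^5\left(\frac{10^{4.4}}{4\cdot9^4}\right)^{t}\right).
$$
We have $10^{4.4}<25119<26244=4\cdot9^4$ and $t>\log_{81}M-1$. So the total is $O(M^{3-\varepsilon})$ for some $\varepsilon>0$. Stopping after three times this bound gives error probability at most $1/3$, contrary to the conjecture. □

### 3.2 Two States Suffice

**Theorem 2.** *Under the OMv conjecture, no propagator for $\mathcal{SWITCH}$ takes $O(n^{1.1})$ expected time per branch.*

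*Proof.* Take an ordered shift instance; we may assume $A\neq\emptyset$. Number $n=2U$ variables from $1-U$ to $U$. Allow `keep` everywhere, `start` at the positions $-a$ with $a\in A$, and `stop` at the positions $1,\dots,U$.

If the first `start` is at $-a$ and the first `stop` is at $c+1$, then the counter ends at $a+c+1$. Without any `start` it ends at 0. Let
$$
\mathrm{dom}(N)=\{b+1\mid b\in B\}\cup\{\max A+U+1\}.
$$
The last value is attained only without any `stop`, and it keeps the branch from failing.

To delete $b$, remove $b+1$ from $\mathrm{dom}(N)$ if it is still there. To query $c$, remove `stop` from those positions among $1,\dots,c$ that earlier queries have not handled. Then `stop` at position $c+1$ is supported iff $a+c\in B$ for some $a\in A$. The claim follows from Theorem 1. □

## 4 A Propagator for Few Intervals

### 4.1 Shrinking Sumsets

**Lemma 2.** *Let $\kappa$ be a constant, and let $Y,Z\subseteq[-U,U]$ undergo a fixed sequence of batches of deletions. Assume that $Z$ is a union of at most $\kappa$ intervals, initially and after each batch. Then $Y+Z=\{y+z\mid y\in Y,z\in Z\}$ can be maintained online, with its lost elements reported after each batch, in $O(U\log^2U)$ expected total time.*

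*Proof.* Store $Y$ in a search tree with subtree sizes, and store the maximal intervals of $Z$ in another search tree. A *witness* of $a$ is a pair $(y,z)\in Y\times Z$ with $y+z=a$. Between batches, we can count the elements of $Y$ in $a-J$ for each of the at most $\kappa$ intervals $J$ of $Z$. So in $O(\log U)$ expected time we can draw a uniformly random witness of $a$, or find that none exists.

Each $a\in Y+Z$ holds one witness $(y,z)$ and is entered in lists attached to $y$ and to $z$. After a batch, these lists identify the elements whose witness was destroyed. Each of them draws a new witness or is reported as lost.

Fix $a$ and order its witnesses by the time of their destruction, with survivors last and ties broken arbitrarily. When the drawn witness is destroyed, all earlier ones are gone too. So, with probability at least $1/2$, the number of witnesses at least halves before the next draw. Each of the $O(U)$ elements therefore makes $O(\log U)$ draws in expectation. □

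### 4.2 Block Automata

Cut $X$ into consecutive *blocks* of a fixed length, the last of which may be shorter. A *block automaton* is a nondeterministic finite automaton that reads one block per transition, with transition weights in $[0,W]$ for a constant $W$.

Let $v$ be a range of $|v|$ consecutive blocks. We write $\mathrm{In}(v,p,q)$ for the set of weights of the paths from state $p$ to state $q$ that read values allowed by the domains in $v$. The automaton is *$\kappa$-convex* on given domains if every such set is a union of at most $\kappa$ intervals, for these domains and all their subdomains.

**Lemma 3.** *Fix a block automaton and a constant $\kappa$, and assume $\kappa$-convexity on the initial domains. Consider the constraint that $X$ has an accepting path of weight $N'$. Its supported values can be maintained down a branch in $O(n\log^3n)$ expected time.*

*Proof.* Build a balanced binary tree over the blocks, and identify each node with its range. Let $\mathrm{Out}(v,p,q)$ be the set of all $a\in[0,W|v|]$ for which the domains allow

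- a path from an initial state to $p$ over the blocks left of $v$, and
- a path from $q$ to a final state over the blocks right of $v$,

such that $a$ plus the weights of these paths lies in $\mathrm{dom}(N')$.

At the root, this set is $\mathrm{dom}(N')\cap[0,W|v|]$ if $p$ is initial and $q$ is final, and it is empty otherwise. If $v$ has the left child $u$ and the right child $u'$, then
$$
\begin{aligned}
\mathrm{In}(v,p,q)&=\textstyle\bigcup_s\big(\mathrm{In}(u,p,s)+\mathrm{In}(u',s,q)\big),\\
\mathrm{Out}(u,p,s)&=[0,W|u|]\cap\textstyle\bigcup_q\big(\mathrm{Out}(v,p,q)-\mathrm{In}(u',s,q)\big),\\
\mathrm{Out}(u',s,q)&=[0,W|u'|]\cap\textstyle\bigcup_p\big(\mathrm{Out}(v,p,q)-\mathrm{In}(u,p,s)\big),
\end{aligned}
$$
where $Y-Z$ means $Y+(-Z)$.

These sets determine the supports. At a leaf $v$, a transition from $p$ to $q$ occurs in a solution iff the domains allow it and its weight lies in $\mathrm{Out}(v,p,q)$. A value of $N'$ is supported iff it lies in an In set of the root from an initial to a final state.

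All the sets shrink down a branch, and their contents do not depend on any coins. In every sum above, one operand is an In set or its negation. We therefore maintain each sum by Lemma 2 and each union by reference counts. After a deletion, we update the In sets from the affected leaf upwards. We then update the Out sets downwards, visiting only nodes whose operands have changed. Each leaf update takes constant time.

Node $v$ costs $O(|v|\log^2n)$ expected time over the branch. Summing over the $O(\log n)$ levels gives the bound. □

## 5 The Classification Problem

**Theorem 3.** *From a weighted automaton $\mathcal T$ one can compute a cDFA $\mathcal A_{\mathcal T}$, with alphabet $\{0,1\}$ and increments in $\{0,1\}$, that has the following properties.*

1. *If $\mathcal T$ is non-negative, then $\mathcal A_{\mathcal T}$ has a deterministic compact sweep propagator that runs in $O(n)$ time. It also has a propagator that takes $O(n\log^3n)$ expected time per branch.*
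2. *Otherwise, every sweep propagator for $\mathcal A_{\mathcal T}$ has a summary of $\Omega(n)$ bits for infinitely many $n$. Under the OMv conjecture, no propagator for $\mathcal A_{\mathcal T}$ takes $O(n^{1.1})$ expected time per branch.*

The idea is as follows. The input lists several words, called segments, and $\mathcal T$ is run on one of them. Each choice of segment yields an interval of counter values. This interval reaches the next one if the segment has a run of non-negative weight, and otherwise it leaves a hole. A single negative word thus lets us write an arbitrary set into the pattern of holes. The encoding ensures that, without a negative word, no choice of domains creates more than a constant number of holes in either parity class.

### 5.1 The Automaton

We first normalise $\mathcal T$. Double all its weights. Then add a fresh letter $\circ$, together with a disjoint component of zero weights that accepts exactly the words containing $\circ$. This does not affect non-negativity. Now every word containing $\circ$ has value 0, and every word of negative value has value at most $-2$. Let $\Gamma$ be the alphabet, and choose $K\ge2$ such that all weights lie in $[-K,K]$.

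Choose $g$ large enough, and fix surjections from $\{0,1\}^g$ onto $\Gamma\times\{0,1\}$ and onto the transitions of $\mathcal T$. A block consists of the following fields.

- The *control* fields are $d,d',\tau\in\{0,1\}^g$, a mode $\mu\in\{0,1\}^2$, and a selector bit $s$. Field $d$ encodes a letter and an *end mark*. Field $\tau$ encodes a transition of $\mathcal T$, whose weight we denote by $\mathrm{wt}(\tau)$.
- The *counted* fields are $y\in\{0,1\}^{2K}$, $z\in\{0,1\}^K$, and a bit $s'$.
- There is one *padding* bit after each counted bit, and one more at each end of the block. The values of the padding bits are ignored.

Let $h$ be the length of a block. A block is *sound* if $s'=s$ and it has one of three types, where $|y|$ is the number of ones in $y$:

| type | $\mu$ | $\tau$ | $y$ | $z$ | ones in $y$ and $z$ |
|---|---|---|---|---|---|
| early | $00$ | $0^g$ | $0^{2K}$ | $1^K$ | $K$ |
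| active | $01$ | any | zero beyond its first $K+\mathrm{wt}(\tau)$ bits | $1^K$ | $K+\lvert y\rvert$ |
| late | $11$ | $1^g$ | $1^{2K}$ | $0^K$ | $2K$ |

Note that early and late blocks differ in *every* bit of $\mu,\tau,y,z$.

A sequence of blocks is *mismatched* if $d\ne d'$ in some block. Cutting after each block with end mark 1 divides the sequence into *segments*. The sequence is *well formed* if it meets these conditions, which involve only control fields:

- Its last block has end mark 1.
- One segment has mode $01$ throughout, all earlier blocks have mode $00$, and all later blocks have mode $11$.
- On that segment, the fields $\tau$ spell an accepting run of $\mathcal T$ on the letters of the segment.
- The selector bits form a word in $1^*0^*$.

Let $\mathcal L$ consist of the empty sequence, all mismatched sequences, and all well-formed sequences of sound blocks. This language is regular, and a DFA for it can be computed from $\mathcal T$.

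The cDFA $\mathcal A_{\mathcal T}$ runs this DFA, tracks the position within the block, and remembers the previous bit. It adds 1 to the counter in exactly the following cases, which concern distinct positions:

- at a counted bit of value 1, and again at the padding bit after it;
- at the first bit of a block, if the preceding blocks form a sequence in $\mathcal L$;
- at the last bit of a block, if the blocks read so far form a sequence outside $\mathcal L$.

Let $\|x\|$ be the number of counted ones in a string $x$ of length $n\ge1$, and let $k=\lceil n/h\rceil$. The first bit of $x$ contributes 1, and so does each boundary between two blocks. With square brackets denoting truth values, we get
$$
f(x)=\begin{cases}
k+2\|x\|+[x\notin\mathcal L] & \text{if } h \text{ divides } n,\\
k+2\|x\|-[x \text{ ends in a counted } 1] & \text{otherwise.}
\end{cases}\tag{1}
$$

### 5.2 The Non-Negative Case

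We write the constraint as a union of at most three constraints on block automata. In each of them, the weight of a transition is the number of counted ones in its block. By (1), the variable $N$ is then twice the path weight plus an offset that depends only on the automaton and $k$.

If $h$ does not divide $n$, we use two automata, one for each value of the last bit. They impose no other condition, so they are 1-convex. If $h$ divides $n$, we use the following three.

**Automaton $\mathcal M$** accepts the mismatched sequences. Its state records only whether a mismatch has occurred. It places no condition on counted bits, so it is 1-convex.

**Automaton $\mathcal R$** accepts the sequences outside $\mathcal L$. It checks mismatches and well-formedness deterministically on the control fields. It also has a flag, which it *may* raise, once, on reading an unsound block. It accepts if there is no mismatch and either the flag is raised or the sequence is not well formed.

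On any path of $\mathcal R$, the counted bits can be changed freely outside the block that raises the flag. Consider the interval between the least and greatest numbers of counted ones that the domains allow in a range. A non-empty In set for that range lies in this interval and misses at most $3K+1$ of its values. Hence $\mathcal R$ is $(3K+2)$-convex.

**Automaton $\mathcal G$** accepts the well-formed sequences of sound blocks without a mismatch. It reads only sound blocks with $d=d'$. Its state holds the last end mark and the last selector bit, both initially 1, and it forbids the selector bit to rise. The state also holds a *phase*, which is *before*, *after*, or a state of $\mathcal T$:

- Early blocks lead from *before* to *before*, and late blocks lead from *after* to *after*.
- An active block must carry a transition of $\mathcal T$ on its own letter, say from $t$ to $t'$. It leads from phase $t$ to phase $t'$, with the following two exceptions.
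- If the active block begins a segment, then $t$ must be initial and the source phase is *before*.
- If the active block ends a segment, then $t'$ must be final and the target phase is *after*.

The initial phase is *before*. The automaton accepts in phase *after* with end mark 1.

Call a block *open* if its domains allow $d\ne d'$. In a block that is not open, the fields $d$ and $d'$ are fixed and equal.

**Lemma 4.** *Let $\mathcal T$ be non-negative, and let $v$ be a range without open blocks. Then every set $\mathrm{In}(v,p,q)$ of $\mathcal G$ is a union of at most four intervals.*

*Proof.* The bits $s,s'$ are constrained independently of the other fields. On $v$ they spell $1^u0^{|v|-u}$, and the values of $u$ allowed by the domains and by $p,q$ form an interval. Adding an interval to a set does not increase its number of intervals. So it suffices to consider the ones in the fields $y$ and $z$.

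The end marks are fixed, and they cut $v$ into *pieces*. A path is either nowhere active, or active on exactly one whole piece, early before it, and late after it. Paths that are nowhere active contribute at most one weight, determined by $p$.

Let $I(P)$ be the set of weights of the paths from $p$ to $q$ that are active on piece $P$. In such a path, we can clear any 1 in a field $y$ of $P$ whose domain also contains 0. This gives another such path, with weight smaller by 1. Clearing all these bits gives a weight that depends only on $P$ and the domains. Hence $I(P)$ is an interval or is empty.

Let $P_1$ and $P_2$ be the first and last pieces with non-empty $I(\cdot)$, if there are any. A piece $P$ strictly between them is a whole segment. Each of its blocks is late in a path active on $P_1$, and early in a path active on $P_2$. So *all bits of $\mu,\tau,y,z$ in $P$ have the domain $\{0,1\}$*.

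As $\mathcal T$ is non-negative, the letters of $P$ have an accepting run of weight at least 0. Follow the second path up to $P$, use this run on $P$, and follow the first path after $P$. The run leaves room for at least $K|P|$ ones in the fields $y$. If $r(P)$ blocks of $v$ lie to the right of $P$, this shows
$$
I(P)\supseteq\big[\,K|v|+K\,r(P),\ \ K|v|+K\,(r(P)+|P|)\,\big].
$$
The left neighbour $P'$ of $P$ has $r(P')=r(P)+|P|$. Thus the intervals of consecutive pieces strictly between $P_1$ and $P_2$ intersect, and their union is one interval. Together with $I(P_1)$, $I(P_2)$, and the single weight above, this makes at most four. □

Lemma 4 does not cover open blocks, but these make $\mathcal G$ redundant.

**Lemma 5.** *If a block is open, then every solution accepted by $\mathcal G$ can be changed, within that block only, into a solution accepted by $\mathcal M$ with the same value of $N$.*

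*Proof.* Choose $d\ne d'$ in that block. The sequence stays in $\mathcal L$ and keeps its counted bits, so (1) applies with the same value. □

*Proof of Theorem 3, part 1.* We begin with the sweep propagator. The summary of a prefix stores the domains of its unfinished block. For each of the block automata and each state, it also stores the weights of the paths that lead from an initial state to that state over the finished blocks. These sets are stored as lists of maximal intervals. Once an open block has been finished, the lists of $\mathcal G$ are replaced by empty lists. Suffixes are treated symmetrically.

By the convexity bounds and Lemma 4, a summary has $O(\log n)$ bits and is updated in constant time.

To test a value of $x_i$, enumerate the allowed transitions on its block that use this value. Adding the weight of each transition to the matching forward and backward sets gives $O(1)$ intervals. They correspond to progressions of difference 2 in the values of $N$. Each is tested against $\mathrm{dom}(N)$ in constant time, using prefix counts for each parity. By Lemma 5, emptying the lists of $\mathcal G$ loses no support, since this happens only because of an open block that does not contain $x_i$. The last forward summary likewise gives the supported values of $N$. The total time is $O(n)$.

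We turn to the branch. We apply only the solver's deletions to the data structures, since removing unsupported values does not change the solutions. From the start, we run Lemma 3 for the automata other than $\mathcal G$, after translating $\mathrm{dom}(N)$ by (1). As long as two blocks are open, Lemma 5 shows that $\mathcal G$ supports no further value, because any given variable lies outside one of these blocks.

At the first moment when at most one block is open, there are at most $2^g$ ways to fix all the fields $d=d'$. Before filtering, we start Lemma 3 for $\mathcal G$ on each of these restrictions. Lemma 4 supplies the required convexity. A value is removed when none of the running structures supports it. There are $O(1)$ structures, so the expected time is $O(n\log^3n)$. □

### 5.3 The Negative Case

*Proof of Theorem 3, part 2.* Let $w$ be a word of length $\lambda\ge1$ with $\mathrm{val}(w)\le-2$, and put $\rho=K\lambda\ge2$. These are constants of $\mathcal A_{\mathcal T}$.

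Given $A\subseteq[0,U)$, let $A'=A\cup\{KU\}$. Take $KU+1$ segments of $\lambda$ blocks each, numbered $0,\dots,KU$ from the right. There are $k=\lambda(KU+1)>\rho U$ blocks, and $n=hk=\Theta(U)$. Fix the fields $d=d'$ so that segment $a$ spells $\circ^\lambda$ if $a\in A'$, and spells $w$ otherwise. Leave all other bits free.

By (1), the counter values with the parity of $k$ come exactly from the strings in $\mathcal L$. No mismatch is possible, so such a string has an active segment, say $a$. Let $e$ be the number of ones in the fields $y$ of that segment, and let $u\in[0,k]$ be the number of selector bits $s$ equal to 1. Then
$$
\|x\|=Kk+\rho a+e+u. \tag{2}
$$
If $a\in A'$, then $e$ can be any value in $[0,\rho]$ and no other. If $a\notin A'$, then $0\le e\le\rho-2$. Consequently,
$$
e\equiv-1 \pmod\rho\ \text{ is possible iff } a\in A', \text{ and then } e=\rho-1. \tag{3}
$$
For $b\in[0,U)$, define $\nu(b)=k+2(Kk+\rho b+\rho-1)$.

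For the claim on summaries, fix all selector bits to 0. By (2) and (3), the counter can equal $\nu(b)$ iff $b\in A$. So the last forward summary determines $A$. There are $2^U$ choices of $A$, hence some summary has $\Omega(U)=\Omega(n)$ bits.

For the claim on branches, leave the selector bits free and take an ordered shift instance with the sets $A$ and $B$. Let
$$
\mathrm{dom}(N)=\{\nu(b)\mid b\in B\}\ \cup\ \{\,k+2(Kk+\rho(KU+1)+k)\,\}.
$$
The last value is attained with $a=KU$, $e=\rho$, and $u=k$, and it cannot be attained with a smaller $u$. It is never deleted, and it keeps the branch from failing.

To delete $b$, remove $\nu(b)$. To query $c$, remove the value 0 from those selector bits $s$ in the first $\rho c$ blocks that earlier queries have not handled. The value 0 of $s$ in block $\rho c+1$ is now supported iff there is a solution with $u=\rho c<k$. By (2), this means that $\rho a+e+\rho c=\rho b+\rho-1$ for some $b\in B$ and some feasible $a$ and $e$. By (3), this holds iff $a+c\in B$ for some $a\in A'$. The added element $KU$ is too large to qualify, so the query is answered correctly.

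The reduction itself takes $O(U)$ time, and Theorem 1 completes the proof. □

### 5.4 Undecidability

**Theorem 4.** *Among the cDFAs with alphabet $\{0,1\}$ and increments in $\{0,1\}$, the following classes are undecidable, and indeed not recursively enumerable:*

1. *the cDFAs that have a compact sweep propagator;*
2. *under the OMv conjecture, the cDFAs that have a propagator taking $n\log^{O(1)}n$ expected time per branch.*

*The same holds with summaries of $o(n)$ bits in the first class, and with $O(n^{1.1})$ expected time in the second.*

*Proof.* By Theorem 3, $\mathcal A_{\mathcal T}$ lies in any one of these classes iff $\mathcal T$ is non-negative. The weighted automata that are not non-negative are recursively enumerable, as one can search for a word of negative value. By Krob's theorem, the non-negative ones are therefore not recursively enumerable. □

## 6 Conclusion

We have studied the cost of domain consistency for exact regular counting as a property of the automaton.

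### 6.1 Summary and Extensions

Atmost and atleast counting can be propagated compactly for every cDFA [4]. For exact counting, the cDFAs with this property cannot even be enumerated. So every sound and mechanically checkable sufficient condition misses some cDFA that has a compact linear-time propagator. Under the OMv conjecture, the same is true of near-linear time per branch, whatever the design of the propagator.

Lemma 1 also has a combinatorial consequence. It places $|\mathcal S|$ disjoint induced matrix multiplication hypergraphs in the addition hypergraph of $\mathbb Z_{2U}$. For large $t$, they have $|\mathcal S|m^4\ge U^{1.1}$ triples in total. By Proposition 3.3 of Pratt [14], this contradicts Conjecture 4.1 of that paper, which would bound this number by $O(U^{1+\varepsilon})$ for every $\varepsilon>0$. We do not know whether this has been observed before.

### 6.2 Related Work

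On the *constraint side*, the closest results are sufficient conditions for the SEQBIN constraint. Petit, Beldiceanu, and Lorca [13] use counting-continuity, under which the attainable counts form an interval. Katsirelos, Narodytska, and Walsh [10] handle sets made of a few progressions of difference 1 or 2, and they test these against $\mathrm{dom}(N)$ with prefix counts. Our sweep propagator follows their scheme. Theorem 4 shows that such conditions cannot be completed into an effective characterisation for cDFAs.

On the *algorithmic side*, the upward and downward recurrences of Lemma 3 follow the convolution trees of Tarlow et al. [17]. Evaluated once with fast Fourier transforms, they give a near-linear *single* call for every fixed cDFA. This is why we measure time over a branch. Keeping a random representative until it is destroyed is a standard device in decremental algorithms; see for instance [15].

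On the *hardness side*, the source of undecidability is Krob's theorem [2, 11]. The new ingredient is an encoding that withstands arbitrary domains, by means of complementary early and late blocks, clearable counted bits, and duplicated letters. Clifford et al. [6] derive OMv lower bounds for convolution-like string problems whose updates are not restricted to deletions. Fischer, Jin, and Xu [8] reduce min-plus convolution to min-witness convolution, which is an offline relative of shrinking sumsets. Our undecidability proof needs hardness with deletions only and with ordered queries. In Lemma 1, the use of complementary coordinate sets comes from the matrix multiplication constructions of Cohn et al. [7]. Fixing statistics of the digits is an idea that goes back to Salem and Spencer [16].

### 6.3 Future Work

We do not claim that the exponent 1.1 is tight. What is the true cost of a branch for $\mathcal{SWITCH}$? Does the classification become decidable for strongly connected cDFAs? Is there an unconditional analogue of Theorem 4 for the size of domain-consistent clausal decompositions?
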